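# The relation between the minimal and the maximal volume of a $d$-quasi-copula via potential theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Open Problem 5 of the "hitchhiker's guide" to quasi-copulas asks for the most negative and the most positive volume of a box. Both are exponential in the dimension $d$. We determine, as $d\to\infty$, how far either bound improves when volumes of the other sign are restricted. If some box has volume $\pm e^{\theta d}$, with $0<\theta<\log2$ fixed, then the same quasi-copula has a volume of the opposite sign and of size at least $(1-o(1))e^{\theta d}/(\rho(\theta)d)$, where $\rho$ is given by explicit integrals. We construct quasi-copulas that attain this bound asymptotically, and we extend the result to all volumes below $2^d$ by a superpolynomial factor. For volumes $2^dd^{-c}$ with $c>\frac12$ and $2c\notin\mathbb Z$, the limiting optimal ratio is a step function of $c$ whose first values are $\frac12,\frac14,\frac3{20}$.

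## 1. Introduction

Copulas describe the dependence between random variables, and pointwise bounds on families of copulas lead to the quasi-copulas of [1]. A quasi-copula can give a box negative volume and, from dimension four on, it can also give a box volume greater than one. This paper is about how these two departures from probability constrain each other.

Let $d\ge2$. A *$d$-quasi-copula* is a function $Q:[0,1]^d\to[0,1]$ with the following properties.

- **(BC)** $Q(u)=0$ if some $u_i=0$, and $Q(u)=u_i$ if all other coordinates equal $1$.
- **(MC)** $Q$ is nondecreasing in each variable.
- **(LC)** $|Q(u)-Q(v)|\le\sum_i|u_i-v_i|$.

The volume of a box $\mathcal B=\prod_i[a_i,b_i]$, where $a_i\le b_i$, is
$$V_Q(\mathcal B)=\sum_{I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}Q(x_I).$$
Here $x_I$ has coordinates $b_i$ for $i\in I$ and $a_i$ otherwise. Put
$$P(Q)=\max_{\mathcal B}V_Q(\mathcal B)\ge1,\qquad N(Q)=-\min_{\mathcal B}V_Q(\mathcal B)\ge0 .$$

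Open Problem 5 of [2] asks for the largest values of $P(Q)$ and $N(Q)$. The cases $d=2,3,4$ are treated in [9, 4, 13]. Belšak, Omladič, Vuk and Zalar [3] computed these values by linear programming up to $d=17$ and $d=18$, respectively, and gave examples of order $2^d/\sqrt d$. Omladič, Vuk and Zalar [10] then solved the problem in all dimensions. The analogous bounds for capacities are due to Grabisch and Miranda [5].

These works optimize each sign separately. The concluding remarks of [3] ask whether the minimal and the maximal volume in a given dimension are functionally related. We study this question for the two extreme volumes of *one and the same* quasi-copula, a version on which we know of no earlier work. For $T>0$ let
$$N_d(T)=\inf\{N(Q):P(Q)\ge1+T\},\qquad P_d(T)=\inf\{P(Q):N(Q)\ge T\},$$
with $\inf\emptyset=\infty$. These functions bound the region of attainable pairs $(N(Q),P(Q))$, and Open Problem 5 asks where they cease to be finite.

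Our main result, Theorem 3.2, states that if $\log(2^d/T)/\log d\to\infty$, then
$$N_d(T)\sim\frac{T}{d\rho(\theta)},\qquad P_d(T)\sim\max\Big\{1,\frac{T}{d\rho(\theta)}\Big\},\qquad\text{where }\theta=\frac{\log\max\{1,T\}}d .$$
The function $\rho$, defined in (2.3), decreases from $1$ to $0$ on $[0,\log2)$. Thus a quasi-copula with a volume as large as $1.99^d$ can still have extremes that differ by a factor proportional to $d$, and we find the best constant. If no volume exceeds one, the most negative volume is $-(1+o(1))d$ (Corollary 3.3). Theorem 3.4 treats volumes within a polynomial factor of $2^d$. There the optimal ratio is bounded, and we find its limit except when $T$ has the order of $2^dd^{-j/2}$ for an integer $j$.

We use the extension theorem of [3] and several ideas from other areas. Symmetrization of inclusion–exclusion problems appears in Linial and Nisan [7], and the study of such linear programs by complex analysis in Moitra and Saks [8]. Proposition 2.3 solves an equilibrium problem with an external field by the standard method (see [11]). Lemma 2.6 adapts the construction of peak sections from Hörmander's estimate [6, 12].

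In Section 2 we solve a relaxed problem about linear functionals on univariate polynomials. In Section 3 we transfer the solution to quasi-copulas. In all asymptotic statements, $d$ may run through any infinite set of integers.

## 2. Relaxation to a problem on polynomials

This section has two main results, a lower bound (Theorem 2.1) and a matching construction (Theorem 2.2).

Let $e_{k,l}(t)=t^k(t-1)^l$. A *functional* is a real linear functional $\Lambda$ on the polynomials of degree at most $d$, extended linearly to complex polynomials. The polynomials $e_{k,d-k}$ form a basis, and we call $(\Lambda(e_{k,d-k}))_{k=0}^d$ the *last row* of $\Lambda$. For $0\le\varepsilon\le1$ we call $\Lambda$ *$(\varepsilon,T)$-admissible* if
$$\Lambda(1)=1,\qquad-\varepsilon\le\Lambda(e_{k,l})\le1\quad(k+l\le d),\qquad|\Lambda(e_{k,d-k})|\le1/T\quad(k\le d).$$
Since $t^{k+1}=t^k+e_{k,1}$, such a functional satisfies
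$$\Lambda(t^k)\ge1-k\varepsilon.\tag{2.1}$$

Put $\kappa=3\sqrt3/2$ and define $H$ by $H(\sinh y)=\sinh(y/3)\tanh y$. This function is even, real-analytic and strictly increasing on $[0,\infty)$. For $\gamma>0$ and $\operatorname{Re}\zeta>0$ let
$$A_\gamma(\zeta)=\frac2\pi\sqrt{\gamma^2+\zeta^2}\int_0^{\pi/2}\frac{H(\gamma\sin\varphi)}{\zeta^2+\gamma^2\sin^2\varphi}\,d\varphi ,\tag{2.2}$$
with the principal square root. We define $\rho$ by $\rho(0)=1$ and the parametric equations
$$\theta=\log2-\int_0^{\pi/2}A_\gamma(\sin x)\,dx,\qquad\rho(\theta)=\kappa A_\gamma(1).\tag{2.3}$$
Lemma 2.4 shows that $\rho$ is well defined, continuous and strictly decreasing on $[0,\log2)$, with
$$1-\frac{3\sqrt3}\pi\,\theta\le\rho(\theta)\le1,\qquad\rho(\log2-\lambda)\sim\frac{3\sqrt3\,\lambda}{\log(1/\lambda)}\quad(\lambda\downarrow0).\tag{2.4}$$

We consider sequences $\theta_d\in[0,\log2)$ such that
$$d(\log2-\theta_d)/\log d\to\infty.\tag{2.5}$$
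By (2.4), they satisfy $d\rho(\theta_d)\to\infty$.

**Theorem 2.1.** *Assume (2.5) and $\inf_d\theta_d>0$. If an $(\varepsilon_d,e^{d\theta_d})$-admissible functional exists for each $d$, then*
$$\varepsilon_d\ge\frac{1-o(1)}{d\rho(\theta_d)}.$$

**Theorem 2.2.** *Assume (2.5) and $\inf_d\theta_d>0$. Let $\delta>0$ and $R=d\rho(\theta_d)$. There is a constant $C$ such that for all large $d$ some functional satisfies $\Lambda(1)=1$ and, for all $k+l\le d$,*
$$\Lambda(e_{k,l})\ge-\frac{1+\delta}R,\qquad\Lambda(t^k)\ge-\frac C{R^2},\qquad|\Lambda(e_{k,d-k})|\le Cd\,e^{-d\theta_d}.$$

**Example 1.** Evaluation at $t=e^{-\theta}$, where $0<\theta\le\log2$, is $(1-e^{-\theta},e^{d\theta})$-admissible. It corresponds to a signed product measure. For fixed $\theta<\log 2$, the theorems replace its constant $1-e^{-\theta}$ by a quantity of exact order $1/d$. ∎

The proofs need four auxiliary results. Put
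$$g(t)=\log\max\{|t|,|t-1|\},\qquad w=\max\{g,0\},\qquad\Omega=\{t\in\mathbb C:g(t)<0\}.$$
The set $\Omega$ is a lens, on which every $e_{k,l}$ is bounded by $1$. Writing $z=x+iy$, the function
$$\tau(z)=\frac12+\frac{\sqrt3}2\tan\frac z3=\frac{\sin(z/3+\pi/6)}{\cos(z/3)}$$
maps the strip $|x|<\pi/2$ conformally onto $\Omega$. It sends the line $x=0$ into $\operatorname{Re}t=\frac12$ and the line $x=\pi/2$ into the unit circle. Moreover, $\tau(\pi/2)=1$ and $\tau'(\pi/2)=1/\kappa$.

The first result explains where (2.3) comes from.

**Proposition 2.3.** *Let $\gamma=\sinh Y>0$, let $\theta$ be given by (2.3), and let $E=\tau([-iY,iY])$. There is a continuous subharmonic function $u$ on $\mathbb C$ such that:*

1. *$g\le u\le\min\{w,g+\theta\}$ everywhere, and $u=g+\theta$ on $E$;*
2. *$u$ is harmonic in $\Omega\setminus E$;*
3. *$u|_\Omega$ extends harmonically to a neighbourhood of $1$, with radial derivative $\kappa A_\gamma(1)$ at $1$.*

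*Proof.* The function $h(y)=\log|\tau(iy)|=\frac12\log\frac{1+3\tanh^2(y/3)}4$ satisfies
$$h(0)=-\log2,\qquad h(\infty)=0,\qquad h'(y)=\frac{\sinh(y/3)}{\cosh y}=\frac{H(\sinh y)}{\sinh y}.$$

We first find the boundary values of $A=A_\gamma$. Write $H(s)=\tilde H(s^2)$, where $\tilde H$ is holomorphic near $[0,\infty)$ and $\tilde H(0)=0$. If $H$ is replaced by $1$ in (2.2), the result is $1/\zeta$. Hence, near the imaginary axis,
$$A(\zeta)=\frac{\tilde H(-\zeta^2)}\zeta+\sqrt{\gamma^2+\zeta^2}\,D(-\zeta^2),\qquad D(v)=\frac2\pi\int_0^{\pi/2}\frac{\tilde H(\gamma^2\sin^2\varphi)-\tilde H(v)}{\gamma^2\sin^2\varphi-v}\,d\varphi.\tag{2.6}$$
So $A$ extends continuously to that axis. Since $\tilde H$ increases, $D\ge0$ on $[0,\infty)$. At $\zeta=i\sinh y$ we obtain
$$\begin{aligned}&\operatorname{Re}A\ge0,&&-\operatorname{Im}A=h'(y)&&\text{for }0\le y\le Y,\\&\operatorname{Re}A=0,&&0\le-\operatorname{Im}A\le h'(y)&&\text{for }y>Y.\end{aligned}\tag{2.7}$$
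The inequality $0\le-\operatorname{Im}A$ in the second line is read directly from (2.2).

For $0\le x<\pi$ set
$$\Phi(z)=\int_{\pi/2}^zA(\sin z')\,dz',\qquad U=\operatorname{Re}\Phi .$$
Then $U_x-iU_y=A(\sin z)$. Since $A$ is real on $(0,\infty)$, the function $U$ is even in $y$ and vanishes on $x=\pi/2$. Since $A(\sin z)=O(e^{-|y|})$, it tends to $0$ as $|y|\to\infty$.

We have $U(0)-h(0)=\theta$. By (2.7), $U(iy)-h(y)$ equals $\theta$ on $[0,Y]$ and then decreases to $0$, while $U(iy)$ increases to $0$. The maximum principle in $0\le x\le\pi/2$ now gives
$$U\le0,\qquad0\le U-\log|\tau|\le\theta\,(1-2x/\pi).\tag{2.8}$$

Extend $U$ evenly in $x$. Put $u=U\circ\tau^{-1}$ in $\Omega$ and $u=g$ elsewhere. This function is continuous and satisfies (1) and (3). In the strip, the distributional Laplacian of $U$ is the measure $2\operatorname{Re}A(i\sinh y)\,dy$ on the imaginary axis. By (2.7) it is nonnegative and supported on $[-iY,iY]$. This proves (2) and subharmonicity in $\Omega$. At points outside $\Omega$ the submean inequality holds because $u=g$ there, $u\ge g$ everywhere, and $g$ is subharmonic. ∎

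**Lemma 2.4.** *Equations (2.3), together with $\rho(0)=1$, define a continuous, positive, strictly decreasing function on $[0,\log2)$ that satisfies (2.4).*

*Proof.* For $\zeta>0$, the substitution $\tan\varphi=\zeta\tan\psi/\sqrt{\gamma^2+\zeta^2}$ gives
$$A_\gamma(\zeta)=\frac2{\pi\zeta}\int_0^{\pi/2}H\Big(\frac{\gamma\zeta\sin\psi}{\sqrt{\zeta^2+\gamma^2\cos^2\psi}}\Big)d\psi .$$
This is continuous and strictly increasing in $\gamma$. So $\theta$ is strictly decreasing in $\gamma$, and it is continuous by dominated convergence. Evaluating (2.8) at $iY$ gives $0\le\theta\le-h(Y)$, so $\theta\to0$ as $\gamma\to\infty$. Differentiating (2.8) at $z=\pi/2$ gives $-2\theta/\pi\le A_\gamma(1)-1/\kappa\le0$, which is the first part of (2.4).

As $\gamma\to0$, the expansion $H(s)=s^2/3+O(s^4)$ gives
$$A_\gamma(\zeta)=\tfrac13(1+O(\gamma^2))\big(\sqrt{\gamma^2+\zeta^2}-\zeta\big)$$
uniformly for $\zeta>0$. Therefore $\rho\sim\kappa\gamma^2/6$ and $\lambda=\log2-\theta\sim(\gamma^2/6)\log(1/\gamma)$. In particular $\lambda\to0$ and $\log(1/\lambda)\sim2\log(1/\gamma)$, and the second part of (2.4) follows. ∎

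The next lemma turns bounds on the numbers $\Lambda(e_{k,l})$ into bounds on arbitrary polynomials. Its first part is a one-variable form of Weil's integral formula.

**Lemma 2.5.** *Let $\Lambda$ be $(\varepsilon,T)$-admissible and let $\deg p\le n\le d$. Then*
$$|\Lambda(p)|\le(n+1)\sup_{\mathbb C}|p|e^{-nw},\tag{2.9}$$
$$|\Lambda(p)|\le\frac{d+1}T\sup_{\operatorname{Re}t=1/2}|p|e^{-dg}.\tag{2.10}$$

*Proof.* Let $\Omega_+=\{|\xi|>1,\operatorname{Re}\xi>\frac12\}$ and $\Omega_-=\{|\xi-1|>1,\operatorname{Re}\xi<\frac12\}$. For $t\in\Omega$,
$$2\pi i\,p(t)=\int_{\partial\Omega}\frac{p(\xi)\,d\xi}{\xi-t}+\int_{\partial\Omega_+}\Big(\frac t\xi\Big)^{n+1}\frac{p(\xi)\,d\xi}{\xi-t}+\int_{\partial\Omega_-}\Big(\frac{t-1}{\xi-1}\Big)^{n+1}\frac{p(\xi)\,d\xi}{\xi-t}.$$
Indeed, the last two integrands are holomorphic in their domains and are $O(|\xi|^{-2})$, so those integrals vanish.

The boundaries consist of two arcs and a pair of vertical rays, each traversed twice in opposite directions. On these three pieces the combined kernels multiplying $p(\xi)\,d\xi$ are, up to sign,
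$$\sum_{k=0}^n\frac{e_{k,0}(t)}{\xi^{k+1}},\qquad\sum_{l=0}^n\frac{e_{0,l}(t)}{(\xi-1)^{l+1}},\qquad\sum_{k=0}^n\frac{e_{k,n-k}(t)}{\xi^{k+1}(\xi-1)^{n-k+1}}.$$
Each arc has length $2\pi/3$. On the rays, $|\xi|=|\xi-1|=e^{w(\xi)}$ and $\int|\xi|^{-2}|d\xi|=2\pi/3$. So $p$ is a combination of $3(n+1)$ polynomials $e_{k,l}$, with coefficients of modulus at most $\frac13\sup|p|e^{-nw}$. This proves (2.9).

For (2.10), write $p(t)/t^d=\sum_{l=0}^dc_l\big(\frac{t-1}t\big)^l$. On the line $\operatorname{Re}t=\frac12$, the ratio $(t-1)/t$ covers the unit circle except for one point. Cauchy's inequalities bound each $|c_l|$ by the supremum in (2.10). ∎

The last lemma approximates an average of powers $t^k$, to which (2.1) applies, by a polynomial that is small inside the lens.

**Lemma 2.6.** *Let $u\le w$ be subharmonic on $\mathbb C$ and equal to $w$ outside $\Omega$. Suppose that $u|_{\overline\Omega}$ is $C^1$ near $1$, with radial derivative $r$ at $1$, and let $0<r<s<1$. Then there are $c,C>0$ such that for all large $n$ there are polynomials $f,p$ with the following properties:*

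1. *$f$ is a convex combination of powers $t^k$ with $k\le sn$;*
2. *$\deg p\le n$ and $|f-p|\le e^{n(w-c)}$ on $\mathbb C$, so that $|p|\le2e^{nw}$;*
3. *the integral of $|p|^2e^{-2nu}$ over the disc $|t|\le2$ is at most $C$.*

*Proof.* Let $dm$ be area measure multiplied by $(1+|t|^2)^{-2}$. We use Hörmander's theorem [6, Theorem 4.4.2]: if $\phi$ is subharmonic on $\mathbb C$ and $|G|^2e^{-\phi}$ has finite area integral $I$, then $\partial v/\partial\bar t=G$ has a solution with $\int|v|^2e^{-\phi}dm\le I$.

Choose $s_1>r$ and $s_2>0$ with $s_1+s_2<s$, and put
$$f(t)=t^{\lceil s_1n\rceil}\Big(\frac{1+t}2\Big)^{\lceil s_2n\rceil},\qquad\psi(t)=s_1\log|t|+s_2\log\Big|\frac{1+t}2\Big| .$$
Then (1) holds for large $n$, and $|f|\le e^{2w+n\psi}$.

For $|t|>1$ we have $\psi<\log|t|\le w=u$. For $|t|\le1$ with $t\ne1$, the second term of $\psi$ is negative. If in addition $t$ is close to $1$, integration along the radius gives $u(t)\ge s_1\log|t|$. Hence $\psi<w$ on $\mathbb C\setminus\{1\}$, and $\psi<u$ on some punctured disc $0<|t-1|\le2\eta$. Also $\psi/w\to s_1+s_2<1$ at infinity. By compactness there is $c>0$ with
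$$\psi\le u-c\quad(\eta\le|t-1|\le2\eta),\qquad\psi\le(1-c)w-c\quad(|t-1|\ge\eta).\tag{2.11}$$

Let $\chi$ be a smooth cutoff equal to $1$ on $|t-1|\le\eta$ and supported in $|t-1|\le2\eta$. Apply Hörmander's theorem with $\phi=2nu$ and $G=f\,\partial\chi/\partial\bar t$. By (2.11), the solution satisfies $\int|v|^2e^{-2nu}dm=O(e^{-2cn})$. The function $p=\chi f-v$ is entire, and $\int|p|^2e^{-2nu}dm=O(1)$. This gives (3). It also forces $p$ to be a polynomial of degree at most $n$, because $u=\log|t|+O(1)$ at infinity.

From $f-p=(1-\chi)f+v$, (2.11) and $u\le w$ we get
$$\int|f-p|^2e^{-2nw}dm=O(e^{-2cn}).$$
Since $w$ is Lipschitz, the submean inequality on discs of radius $1/n$ gives $|f-p|=O(ne^{n(w-c)})$ for $|t|\le1$. The same bound follows for $|t|\ge1$ by considering $t^n(f-p)(1/t)$, since $m$ is invariant under inversion and $w(1/t)=w(t)-\log|t|$. Decreasing $c$ gives (2). ∎

We can now prove the two theorems.

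*Proof of Theorem 2.1.* Passing to a subsequence, assume that $\theta_d\to\theta\in(0,\log2]$. Let $\Lambda$ be the admissible functional. We will apply Lemma 2.6 with fixed $u$ and $s$, and with $n\to\infty$, $n\le d$. By (2.1) and (2.9),
$$1-sn\varepsilon_d\le\Lambda(f)\le|\Lambda(p)|+(n+1)e^{-cn}.\tag{2.12}$$
It remains to choose $u$ and $n$ so that $\Lambda(p)\to0$.

**Case 1: $\theta<\log2$.** Fix $0<\theta'<\theta$ and $\rho(\theta')<s<1$. Take $n=d$ and the function $u$ of Proposition 2.3 for $\theta'$. We have $u\le g+\theta'$, and $g$ is Lipschitz. So Lemma 2.6(3) and the submean inequality give $|p|=O(de^{d(g+\theta')})$ for $|t|\le1$. For $|t|\ge1$ we have $|p|\le2e^{dg}$. By (2.10),
$$|\Lambda(p)|=O(d^2e^{d(\theta'-\theta_d)})\to0.$$
Thus $\liminf d\varepsilon_d\ge1/s$. Let $s\downarrow\rho(\theta')$ and then $\theta'\uparrow\theta$.

**Case 2: $\theta=\log2$.** Put $u(\tau(z))=\frac13\log|\tan(z/2)|$ in $\Omega$ and $u=w$ elsewhere. On $x=\pi/2$, the $x$-derivatives of $u\circ\tau$ from the left and from the right are
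$$\frac1{3\cosh y}\qquad\text{and}\qquad\frac1{\kappa\,(1+\frac43\sinh^2(y/3))}.$$
The first is smaller, since $\kappa<3$ and $\cosh y\ge1+4\sinh^2(y/3)$. So $u$ is subharmonic across this arc of the lens and, by symmetry, across the other. It is continuous at the two corners, which are therefore removable. Hence Lemma 2.6 applies with $r=\kappa/3=\sqrt3/2$.

Write $\lambda=\log2-\theta_d$ and $L=d\lambda$. Fix $\delta>0$ and take
$$n=\Big\lceil\frac{6(1+\delta)L}{\log(1/\lambda)}\Big\rceil .$$
Then $n\to\infty$ by (2.5), $n=o(d)$, and $\log(d/n)\sim\log(1/\lambda)$.

Near $\frac12$ we have $u=\frac13\log|t-\frac12|+O(1)$. By Lemma 2.6(3), $p$ must vanish there to order greater than $n/3-1$. So
$$p=\sum_{n/3-1<j\le n}b_j(2t-1)^j,$$
and $|b_j|\le2$ because the disc $|2t-1|\le1$ lies in $\overline\Omega$. For $2t-1=iy$ we have $e^{2g}=(1+y^2)/4$, and $(1+y^2)^d\ge\binom djy^{2j}\ge(d/n)^jy^{2j}$ for $j\le n$. Thus (2.10) gives $|\Lambda((2t-1)^j)|\le(d+1)e^L(n/d)^{j/2}$. Using (2.5) again,
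$$|\Lambda(p)|\le2(d+1)^2e^L(n/d)^{n/6-1/2}=e^{-(\delta+o(1))L}\to0 .$$
By (2.4), $\frac{\sqrt3}2n\sim(1+\delta)d\rho(\theta_d)$. The theorem follows from (2.12) on letting $s\downarrow\sqrt3/2$ and $\delta\downarrow0$. ∎

*Proof of Theorem 2.2.* Write $\theta=\theta_d$ and $\rho=\rho(\theta)$, and use the notation of Proposition 2.3 and its proof. The parameter $\gamma$ stays bounded because $\inf\theta_d>0$. Implied constants below do not depend on $d,k,l$. We first build a functional with the required lower bounds. We then remove a negligible part of it, so that its contour can be moved to $E$.

*Step 1: a coordinate on $\partial\Omega$.* The function $\Psi=U_x-iU_y$ is odd and holomorphic in the strip slit along $[-iY,iY]$. It equals $A(\sin z)$ in the right half, and it is $O(e^{-|y|})$ at infinity. Its period around the slit is therefore $2\pi i\mu$, where
$$\mu=\frac1\pi\int_{\mathbb R}A(\cosh y)\,dy .$$
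For $\zeta\ge1$, formula (2.2) gives $A(1)/\zeta^2\le A(\zeta)\le(1+\gamma^2)A(1)/\zeta$. Hence $\mu/\rho$ is bounded above and away from zero. The function
$$Z(\tau(z))=\exp\Big(\frac1\mu\int_{\pi/2}^z\Psi\Big)$$
is single-valued and holomorphic in $\Omega\setminus E$, and $|Z|=e^{u/\mu}$. Since $A(\cosh y)>0$, it maps $\partial\Omega$ homeomorphically onto the unit circle. We write $Z=e^{i\sigma}$ there.

At $t=e^{i\alpha}$ near $1$ we have $\sigma=\rho\beta(\alpha)/\mu$, where $i\rho\beta(\alpha)=\Phi(\tau^{-1}(e^{i\alpha}))$. Note that $\beta'(0)=1$. By (2.2), $|A(\zeta)|\le3A(1)$ for $|\zeta-1|\le\frac14$. Cauchy's inequalities show that each derivative of $\beta$ is bounded on a fixed neighbourhood of $0$, uniformly in $d$.

*Step 2: a functional concentrated near $1$.* Fix a smooth $\phi\ge0$, supported in some $[-b,b]$ with $b<1$, such that $\phi(0)=1$ and $\phi'\ge-1-\delta/2$. Put
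$$K(\alpha)=\sum_{n\in\mathbb Z}\phi(n/R)e^{-in\alpha}.$$
Four summations by parts give $K(\alpha)=O(R(1+R|\alpha|)^{-4})$ on $[-\pi,\pi]$. Hence $\int|K|=O(1)$ and $\int\alpha^2|K|=O(R^{-2})$.

Fix a smooth cutoff $\chi$ equal to $1$ near $0$ and supported in a subinterval of $(-\pi/3,\pi/3)$ on which $\beta'\ge(1+b)/2$ for all $d$. Define
$$\Lambda_0(p)=\frac1{2\pi}\int p(e^{i\alpha})\chi(\alpha)K(\alpha)\,d\alpha .$$
We have $1-\chi=O(\alpha^2)$, and $|e^{i\alpha}-1|\le\min\{1,|\alpha|\}$ on the support of $\chi$. Consequently
$$\Lambda_0(e_{k,l})=O(R^{-2})+\begin{cases}\phi(k/R),&l=0,\\\phi((k+1)/R)-\phi(k/R),&l=1,\\0,&l\ge2.\end{cases}\tag{2.13}$$

*Step 3: truncation.* The measure $\chi K\,d\alpha$ has a smooth density with respect to $d\sigma$. Its Fourier series gives
$$\Lambda_0(p)=\sum_{j\in\mathbb Z}\frac{c_j}{2\pi}\int_{\partial\Omega}pZ^{-j}d\sigma,\qquad c_j=\frac1{2\pi}\int\chi K\,e^{i\xi_j\beta}\,d\alpha,\qquad\xi_j=\frac{j\rho}\mu .$$
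All $c_j$ are $O(1)$. If $|j|>\mu d$, then $|\xi_j|>R$. For $|n|\le bR$, the phase $\beta(\alpha)-n\alpha/\xi_j$ then has derivative at least $(1-b)/2$ on the support of $\chi$, and its higher derivatives are bounded. Four integrations by parts in each term of $K$ give $c_j=O(R|\xi_j|^{-4})$. Since $\mu$ and $\rho$ are comparable,
$$\sum_{|j|>\mu d}|c_j|=O(R^{-2}).$$
Let $\Lambda_1$ be the part of the series with $|j|\le\mu d$. As $|e_{k,l}|\le1$ on $\partial\Omega$, the estimate (2.13) also holds for $\Lambda_1$.

*Step 4: the last row.* In the strip, $d\sigma=\Psi(z)\,dz/(i\mu)$. The decay of $\Psi$ allows us to move the contour from the lines $x=\pm\pi/2$ to the two sides of the slit. The slit has bounded length, and $\Psi=O(1)$ on it by (2.6). On $E$ we have $g=u-\theta$ and $u\le0$, so for $|j|\le\mu d$,
$$|e_{k,d-k}Z^{-j}|=e^{d(u-\theta)-ju/\mu}\le e^{-d\theta}.$$
There are $O(\mu d)$ terms, each of size $O(e^{-d\theta}/\mu)$. Hence $\Lambda_1(e_{k,d-k})=O(de^{-d\theta})$.

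For real polynomials $p$ put $\Lambda(p)=\operatorname{Re}\Lambda_1(p)/\operatorname{Re}\Lambda_1(1)$. By (2.13) and the last estimate, $\Lambda$ has all the stated properties once $R$ is large. ∎

## 3. Solution to the problem in high dimensions

We first connect functionals with quasi-copulas. We then treat separately the volumes that are superpolynomially smaller than $2^d$ and those within a polynomial factor of it.

### 3.1. From quasi-copulas to functionals and back

The identity $e_{k,l}=e_{k+1,l}-e_{k,l+1}$ shows that the functional with last row $(q_k)$ satisfies
$$\Lambda(e_{k,l})=(\Delta^{d-k-l}q)_k,\qquad\text{where }(\Delta q)_k=q_{k+1}-q_k.\tag{3.1}$$

**Proposition 3.1.**

1. *For every quasi-copula $Q$ and box $\mathcal B$ there is a functional with $\Lambda(1)=V_Q(\mathcal B)$ and $-N(Q)\le\Lambda(e_{k,l})\le P(Q)$, whose last row is nondecreasing and lies in $[0,1]$.*
2. *Let $\Lambda$ have last row $0\le q_0\le\dots\le q_d\le\frac12$, with $q_{d-1}>0$. Then there is a quasi-copula $Q$ for which $P(Q)$ and $-N(Q)$ are the largest and the smallest among $0$ and the numbers*
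$$v_{k,l}=\Lambda(e_{k,l})+(1-q_d)\,e_{k,l}(1),\qquad k+l\le d .$$

*Proof.* (1) For disjoint index sets $I,J$, obtain $\mathcal B_{I,J}$ from $\mathcal B$ by replacing the $i$-th side with $[0,b_i]$ for $i\in I$ and with $[0,a_i]$ for $i\in J$. For $i\notin I\cup J$,
$$V_Q(\mathcal B_{I,J})=V_Q(\mathcal B_{I\cup\{i\},J})-V_Q(\mathcal B_{I,J\cup\{i\}}).$$
The averages of these volumes over $|I|=k$, $|J|=l$ therefore satisfy the same recursion as the $e_{k,l}$. So they are the values $\Lambda(e_{k,l})$ of a functional. The $k$-th entry of its last row is the average of $Q(x_I)$ over $|I|=k$, which is nondecreasing in $k$ by (MC).

(2) Put $a=q_{d-1}$. Assign the value $q_k$ to the vertices of $[a,1]^d$ with exactly $k<d$ coordinates equal to $1$, and the value $1$ to $(1,\dots,1)$. Since $a\le\frac12$, all increments along edges lie in $[0,1-a]$, and the value at each vertex $x$ lies between $\sum_ix_i-d+1$ and $\min_ix_i$. By [3, Theorem 2.1] and its proof, the piecewise multilinear interpolation of such data on the grid $\{0,a,1\}^d$, with value $0$ where a coordinate vanishes, is a quasi-copula $Q$.

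By (3.1), the volumes of the nondegenerate grid boxes are the $v_{k,l}$. As a function of one side $[x,y]$, the volume of a box is affine on each of the three polygons into which $x=a$ and $y=a$ cut the triangle $0\le x\le y\le1$. Their vertices are grid points. Optimizing one side at a time shows that both extreme volumes are attained on possibly degenerate grid boxes. ∎

Apply part (1) to a box of extreme volume. From $t^d=1+\sum_{k<d}e_{k,1}$ we get the elementary bounds
$$P(Q)\le1+dN(Q),\qquad N(Q)\le dP(Q).\tag{3.2}$$
Now take a box of largest absolute volume $M=\max\{P(Q),N(Q)\}$, and divide its functional by its volume. The resulting *normalized functional* of $Q$ is $(\varepsilon,M)$-admissible, with
$$\varepsilon=\min\{P(Q),N(Q)\}/M.\tag{3.3}$$

### 3.2. Volumes far from the extreme values

**Theorem 3.2.** *Let $T_d>0$ satisfy $\log(2^d/T_d)/\log d\to\infty$, and put $\theta_d=d^{-1}\log\max\{1,T_d\}$. Then*
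$$N_d(T_d)\sim\frac{T_d}{d\rho(\theta_d)},\qquad P_d(T_d)\sim\max\Big\{1,\frac{T_d}{d\rho(\theta_d)}\Big\}.$$

*Proof.* Write $T=T_d$. The sequence $\theta_d$ satisfies (2.5).

*Lower bounds.* We may assume that $\theta_d$ converges. If the limit is $0$, use (3.2), $P(Q)\ge1$ and $\rho(\theta_d)\to1$. Otherwise, every $Q$ in either infimum has $M\ge T=e^{d\theta_d}$. Theorem 2.1 and (3.3) give
$$\min\{P(Q),N(Q)\}\ge(1-o(1))\frac T{d\rho(\theta_d)},$$
which together with $P(Q)\ge1$ proves both lower bounds.

*Upper bounds.* Fix $0<\delta<\frac14$ and put $\theta_d'=\max\{\delta,\theta_d+4d^{-1}\log d\}$. This sequence satisfies (2.5), and Lemma 2.4 gives
$$\liminf\rho(\theta'_d)/\rho(\theta_d)\ge\rho(\delta).\tag{3.4}$$
Let $\Lambda$ and $R=d\rho(\theta_d')$ be given by Theorem 2.2 for $\theta_d'$. If $0<|S|\le2\max\{1,T\}$, the last row of $S\Lambda$ is bounded in modulus by
$$\eta=\frac{C|S|}{d^3\max\{1,T\}}=O(d^{-3}).$$
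Add $2\eta(k+1)$ to its $k$-th entry. The new row $(q_k)$ is positive and nondecreasing, and $2d\eta\le q_d\le(2d+3)\eta$. Proposition 3.1(2) gives a quasi-copula with
$$v_{k,l}=S\Lambda(e_{k,l})+2\eta\,b_{k,l}+(1-q_d)\,e_{k,l}(1).\tag{3.5}$$
By (3.1), $b_{k,l}$ equals $k+1$, $1$ or $0$ according as $d-k-l$ is $0$, $1$ or larger. Also, $e_{k,l}(1)$ is $1$ for $l=0$ and $0$ otherwise.

For $S=(1+1/d)T$ we have $q_d=O(Td^{-2})$. Hence, for large $d$,
$$P(Q)\ge v_{0,0}=S+1-q_d\ge1+T,\qquad N(Q)\le(1+\delta)S/R .$$

For $S=-(T+1)$ we have $v_{0,0}\le-T$, so $N(Q)\ge T$. Moreover,
$$v_{k,0}\le1+\frac{C(T+1)}{R^2}+o(1),\qquad v_{k,l}\le\frac{(1+\delta)(T+1)}R+o(1)\quad(l\ge1).$$
Since $R\to\infty$, this gives $P(Q)\le(1+\delta+o(1))\max\{1,T/R\}$.

Both upper bounds follow from (3.4) on letting $\delta\downarrow0$. ∎

The construction can also keep every volume at most one, with no error term.

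**Corollary 3.3.** *As $d\to\infty$, we have $\sup\{N(Q):P(Q)=1\}\sim d$.*

*Proof.* The upper bound is (3.2). For the lower bound, use (3.5) with $\theta_d'=\delta$, $S=-(1-\delta)R$ and $\eta=d^{-3/2}$. This $\eta$ is allowed because the last row of $S\Lambda$ is exponentially small. For $l\ge1$ we get $v_{k,l}\le1-\delta^2+O(d^{-1/2})$. For $k<d$ we get $v_{k,0}\le1-2d^{-1/2}+O(1/d)$, while $v_{d,0}=1$. So $P(Q)=1$ for large $d$, and $N(Q)\ge(1-\delta)\rho(\delta)d-1$. Let $\delta\downarrow0$. ∎

### 3.3. Volumes close to the extreme values

Call $c_j=\Lambda((2t-1)^j)$ the *moments* of $\Lambda$. For an integer $m\ge0$ define
$$\omega_m=\inf_\Lambda\ \sup_{k,l\ge0}\big(-\Lambda(e_{k,l})\big),$$
where $\Lambda$ runs over the linear functionals on $\mathbb R[t]$ with $c_0=1$ and $c_j=0$ for $j>m$. This is a linear program in $c_1,\dots,c_m$ that does not involve $d$. Indeed, with $[x^j]$ denoting a coefficient,
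$$\Lambda(e_{k,l})=2^{-k-l}\sum_{j\le m}c_j\,[x^j](x+1)^k(x-1)^l,\qquad|\Lambda(e_{k,l})|\le2^{-k-l}\sum_{j\le m}|c_j|\binom{k+l}j.\tag{3.6}$$
The sequence $\omega_m$ is nonnegative and nonincreasing.

**Example 2.** By (3.6), $\omega_0=\frac12$. For $m=1$ we always have $\Lambda(e_{1,1})=-\frac14$, so $\omega_1\ge\frac14$. For $m=2$ we always have $\Lambda(e_{0,1})+4\Lambda(e_{3,1})=-\frac34$, so $\omega_2\ge\frac3{20}$. These bounds are attained by $c_1=\frac12$ and by $(c_1,c_2)=(\frac7{10},\frac12)$, respectively. To see this, substitute in (3.6) for $k+l\le6$ and use the inequality in (3.6) for $k+l\ge7$. Thus $\omega_1=\frac14$ and $\omega_2=\frac3{20}$. ∎

**Theorem 3.4.** *Fix $m\ge0$, let $T_d\to\infty$, and let $F_d$ be either $N_d$ or $P_d$.*

1. *If $T_d\,2^{-d}d^{(m+2)/2}\to\infty$, then $\liminf F_d(T_d)/T_d\ge\omega_m$.*
2. *If $T_d\,2^{-d}d^{(m+1)/2}\to0$, then $\limsup F_d(T_d)/T_d\le\omega_m$.*

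*In particular, $F_d(T_d)/T_d\to\omega_m$ for $T_d=2^dd^{-c}$ with $m+1<2c<m+2$. All $\omega_m$ are positive, and $\omega_m\sim2/(3\sqrt3\,m)$ as $m\to\infty$.*

*Proof.* Expanding $(2t-1)^j=(t+(t-1))^j(t-(t-1))^{d-j}$ shows that the functional with last row $(q_k)$ has moments
$$c_j=\sum_kq_k\,[x^k](x+1)^j(x-1)^{d-j}.\tag{3.7}$$

(1) For $j<d$ put $B(x)=(x+1)^j(x-1)^{d-j-1}$. The sum (3.7) equals $\sum_k(q_{k+1}-q_k)[x^k]B$. If $(q_k)$ is nondecreasing in $[0,1]$, its modulus is at most
$$\frac1{2\pi}\int_{-\pi}^\pi|B(e^{i\alpha})|\,d\alpha=\frac{2^d}\pi\int_0^{\pi/2}\sin^j\varphi\,\cos^{d-j-1}\varphi\,d\varphi=O_j(2^dd^{-(j+1)/2}).$$
Take any sequence of quasi-copulas with $M\ge T_d$. For each fixed $j>m$, the $j$-th moments of their normalized functionals tend to $0$. Pass to a subsequence along which the ratios (3.3) tend to their lower limit $\varepsilon$ and the values on every $e_{k,l}$ converge. The limit functional is one of those in the definition of $\omega_m$, and its values on the $e_{k,l}$ are at least $-\varepsilon$. Hence $\varepsilon\ge\omega_m$.

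(2) Fix $\delta>0$ and a functional $\Lambda$ from the definition of $\omega_m$, with moments $c_j$, such that all $\Lambda(e_{k,l})\ge-\omega_m-\delta$. We approximate it by a functional whose last row is supported near $k=d/2$.

Let $\xi_1,\dots,\xi_d$ be independent uniform signs, and let $X=d^{-1/2}\sum_i\xi_i$. Then
$$j!\,d^{-j/2}\sum_{|I|=j}\prod_{i\in I}\xi_i=h_j(X),$$
where $h_0=1$, $h_1=x$ and $h_{j+1}=xh_j-j(1-\frac{j-1}d)h_{j-1}$. As $d\to\infty$, these polynomials converge coefficientwise to the Hermite polynomials. By the central limit theorem, the matrix $\big(\mathbb E[\mathbf 1_{|X|\le1}h_i(X)h_j(X)]\big)_{i,j\le m}$ converges to a positive definite matrix. For large $d$ we can therefore find $G=\mathbf 1_{[-1,1]}\sum_{i\le m}a_ih_i$ with
$$\mathbb E[G(X)h_j(X)]=j!\,d^{-j/2}\binom djc_j\quad(j\le m),\qquad\sup|G|=O(d^{m/2}).$$

Let $\Lambda_d$ have last row $2^{-d}(-1)^{d-k}G\big((2k-d)/\sqrt d\big)$. By (3.7) its moments are $c_j'=\mathbb E[G(X)\xi_1\cdots\xi_j]$, so $c_j'=c_j$ for $j\le m$. Parseval's identity gives $\sum_j\binom dj(c_j')^2=O(d^m)$. Hence $c_j'=O(d^{-1/2})$ uniformly for $m<j\le d/2$.

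The coefficients of $e_{k,l}$ in powers of $2t-1$ have absolute sum at most $1$. So $\Lambda_d(e_{k,l})-\Lambda(e_{k,l})=O(d^{-1/2})$ for $k+l\le d/2$. For $k+l>d/2$, both terms are $O(d^m2^{-d/2})$ by (3.1) and (3.6).

Let $S=\pm(1+\delta)T_d$. The last row of $S\Lambda_d$ is supported on $|2k-d|\le\sqrt d$ and is bounded by
$$\eta=CT_d\,2^{-d}d^{m/2}=o(d^{-1/2}).$$
Fix a smooth compactly supported $\phi\ge0$ equal to $1$ on $[-2,2]$. Add to this row the sequence given by
$$b_0=0,\qquad b_{k+1}-b_k=2\eta\,\phi\big((2k-d)/\sqrt d\big).$$
The sum is nondecreasing, starts at $0$ and ends at $O(\eta\sqrt d)=o(1)$. It satisfies the hypotheses of Proposition 3.1(2) for large $d$.

The differences of $b$ of order at most $m+1$ are $o(1)$, and $\Delta^{m+2}b=O(\eta d^{-(m+1)/2})$. Each further difference at most doubles this bound, so all higher differences are $O(T_d/\sqrt d)$. The resulting quasi-copula thus has
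$$v_{k,l}=S\Lambda(e_{k,l})+o(T_d)$$
uniformly in $k,l$. The volume $v_{0,0}$ has the sign of $S$ and modulus at least $1+T_d$. All volumes of the other sign have modulus at most $\big((1+\delta)(\omega_m+\delta)+o(1)\big)T_d$. Letting $\delta\downarrow0$ proves (2).

For the last assertion, (1) and (2) allow us to choose increasing dimensions $d=d_m\ge e^m$ such that $T=2^dd^{-(2m+3)/4}$ satisfies $|N_d(T)/T-\omega_m|\le m^{-2}$. Along this sequence, Theorem 3.2 and (2.4) give $N_d(T)/T\sim2/(3\sqrt3\,m)$. This proves the asymptotic formula for $\omega_m$. Positivity follows because the sequence is nonincreasing. ∎

### 3.4. Concluding remarks

The extreme values in Open Problem 5 have order $2^d/\sqrt d$. By Theorem 3.4(1) with $m=0$, a quasi-copula that attains either of them has a volume of the opposite sign at least $\frac12-o(1)$ times as large. Lowering the larger volume by successive factors $\sqrt d$ allows the ratios $\frac14,\frac3{20},\dots$, and lowering it by an exponential factor allows a ratio of order $1/d$.

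All our examples are exchangeable and piecewise multilinear on a grid $\{0,a,1\}^d$. So the simplest construction of [3] is asymptotically optimal for the joint problem as well, wherever we have determined the limit.

We have not determined the limiting ratio when $T$ has the exact order $2^dd^{-j/2}$. For $j\ge2$, Theorem 3.4 places its limit points between $\omega_{j-1}$ and $\omega_{j-2}$, and for $j=1$ it gives only the lower bound $\frac12$. Exact formulas for $N_d$ and $P_d$ in a fixed dimension are also left open.
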